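# ON THE WORST-CASE COST OF OVER-SOLVING IN CUBIC REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inner work of the matrix-free variant of adaptive cubic regularization (ARC) due to Bianconcini, Liuzzi, Morini and Sciandrone. It combines early stopping with a gradient-based safeguard and reaches gradient norm $\epsilon$ in $O(\epsilon^{-3/2})$ iterations. We assume a Lipschitz gradient and Hessian, exact Hessians in the model, Armijo searches with a fixed trial step, and a regularization parameter that starts at its floor and is updated by a fixed factor. In the worst case over all dimensions, the safeguard takes $\Theta(\epsilon^{-7/2})$ steps, whatever the main subproblem solver. It can take $\Omega(\epsilon^{-5/2})$ steps in eight variables. If the solver has no iteration cap and the dimension is unrestricted, early stopping costs $\Theta(\epsilon^{-9/2})$ objective evaluations with the Armijo gradient or Lanczos solver, and $\Omega(\epsilon^{-3})$ with every monotone Krylov solver. These costs arise in rejected iterations. A stopping rule based on the acceptance ratio restores $O(\epsilon^{-3/2})$ evaluations.

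**Keywords** Unconstrained optimization, cubic regularization, early stopping, lower bounds, matrix-free methods.

## 1. Introduction

Cubic regularization [6, 7, 10] is a standard approach to the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and possibly nonconvex. It finds a point with gradient norm at most $\epsilon$ using $O(\epsilon^{-3/2})$ evaluations of $f$ and its derivatives, against $O(\epsilon^{-2})$ for steepest descent. Both orders are sharp [4, 5].

Bianconcini, Liuzzi, Morini and Sciandrone [2] minimize the cubic model by a general iterative solver and add two devices. *Early stopping* evaluates $f$ periodically along the inner iterates and interrupts the solver when $f$ stops decreasing. Its purpose is to avoid over-solving an inadequate model. A *safeguard* corrects steps that predict too little decrease, by alternating gradient steps with exact minimization along a line through the origin. They prove that the safeguard terminates and that $O(\epsilon^{-3/2})$ outer iterations suffice. Inner steps, and the evaluations of $f$ made during them, are not counted.

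For a single model, Carmon and Duchi [3] give convergence rates for gradient and Krylov methods and lower bounds on the error in the model value. Gould and Simoncini [9] bound Krylov residuals. Total counts of Hessian-vector products are known for other algorithms [1, 3, 8], down to order $\epsilon^{-7/4}$ up to logarithms, and Zhou [12] proves a lower bound of this order for deterministic first-order methods. To our knowledge, no corresponding analysis of the method of [2] has been published.

We determine how far its iteration bound extends to the inner work. In the setting of Section 2, with no restriction on the dimension, we prove the following.

- The safeguard takes $\Theta(\epsilon^{-7/2})$ steps in the worst case, for every solver, iteration cap and checking period.
- Without a cap, the Armijo gradient and Lanczos solvers both lead to $\Theta(\epsilon^{-9/2})$ inner steps and evaluations of $f$. Early stopping does not improve the order of the inner work, and it raises the evaluation count to the cube of that of ARC.
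- Without a cap, no monotone Krylov solver brings these counts below order $\epsilon^{-3}$.

Rejected iterations affect the outer count only by a constant factor, but they dominate the inner count. A long solve leading to an accepted step is paid for by a decrease of $f$. In our examples, a model of maximal difficulty is solved and its step discarded at each of $\Theta(\epsilon^{-3/2})$ points. As in [5], the objective is built around prescribed iterates. It depends on $\epsilon$, while its Lipschitz constants and initial gap are bounded independently of $\epsilon$.

Section 2 recalls the algorithm and gives the upper bounds. Section 3 constructs slow models, which Sections 4 and 5 embed in complete runs. Section 6 analyzes a modified stopping rule.

**Notations.** We write $g$ and $H$ for the gradient and Hessian of $f$, $g_k=g(x_k)$, $H_k=H(x_k)$, and $\|\cdot\|$ for the Euclidean norm and the norms it induces. The class $\mathcal F(L_1,L_2,\Delta)$ consists of the $C^2$ functions, in any dimension, with $g$ and $H$ globally Lipschitz with constants $L_1$ and $L_2$, and with $f(0)-\inf f\le\Delta$. All runs start at $x_0=0$. Statements hold for sufficiently small $\epsilon$. Constants, including a generic $c>0$, never depend on $\epsilon$ or on the dimension.

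## 2. ARC with early stopping

The model, the predicted decrease and the acceptance ratio are

$$m_k(p)=f(x_k)+g_k^Tp+\tfrac12p^TH_kp+\tfrac13\sigma_k\|p\|^3,$$

$$D_k(p)=f(x_k)-m_k(p),\qquad \rho_k(p)=\frac{f(x_k)-f(x_k+p)}{D_k(p)}.$$

Let $\mathcal R(p)$ be a global minimizer of $m_k$ on the line $\mathbb Rp$. The Cauchy point is $p^c=\mathcal R(g_k)$. A *solver* generates points $p(0)=p^c,p(1),\dots$ with $m_k(p(j))\le m_k(p^c)$. The method of [2] uses three tests:

$$\|\nabla m_k(p)\|\le\min\{\theta,\|g_k\|^{1/2}\}\,\|g_k\|,\tag{2.1}$$

$$\|\nabla m_k(p)\|\le\min\{\theta,\|p\|\}\,\|g_k\|,\tag{2.2}$$

$$f(x_k+p(j))\ge f(x_k+p(j-N)),\qquad j\in\{N,2N,\dots\}.\tag{2.3}$$

> **Algorithm 2.1: $k$-th iteration of the method of [2]**
>
> The parameters are $\sigma_0,\alpha,\theta>0$, $\gamma>1$, $0<\eta_1\le\eta_2<1$, an integer $N\ge1$ and $j_{\max}\in[N,\infty]$. Stop if $\|g_k\|\le\epsilon$.
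>
> 1. Run the solver until (2.1) holds, (2.3) holds, or $j>j_{\max}$. Set $\tilde p=p(j)$ in the first case and $\tilde p=p(j-N)$ otherwise.
> 2. If $\rho_k(\tilde p)\ge\eta_1$ and $D_k(\tilde p)<\alpha\epsilon^{3/2}$, run the safeguard
> $$q_0=\mathcal R(\tilde p),\qquad q_{j+1}=\mathcal R\big(q_j-\zeta_j\nabla m_k(q_j)\big),\tag{2.4}$$
> and let $p_k$ be the first $q_j$ satisfying (2.2). Otherwise set $p_k=\tilde p$.
> 3. If $\rho_k(p_k)\ge\eta_1$, set $x_{k+1}=x_k+p_k$ (successful iteration). Otherwise set $x_{k+1}=x_k$.
> 4. Set $\sigma_{k+1}=\gamma\sigma_k$ if $\rho_k(p_k)<\eta_1$, $\sigma_{k+1}=\max\{\sigma_0,\sigma_k/\gamma\}$ if $\rho_k(p_k)\ge\eta_2$, and $\sigma_{k+1}=\sigma_k$ otherwise.

Armijo searches, including the one for $\zeta_j$, backtrack by a fixed factor from a fixed $\bar\zeta>0$. They stop when the model decreases by at least $\mu\zeta\|\nabla m_k\|^2$, where $\mu\in(0,1)$.

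This is [2, Algorithm 4.2] with exact Hessians and a specific admissible update of $\sigma_k$. We read that algorithm as rejecting $\tilde p$ when its ratio test fails.

Let $\mathcal K_j=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^jg_k\}$. A *monotone Krylov solver* has $p(j)\in\mathcal K_j$ and strictly decreases $m_k$ at each step taken from a nonstationary point. Since $\nabla m_k$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$, examples include gradient, nonlinear conjugate gradient and limited memory BFGS methods with monotone line searches and scalar initial matrices. The *Lanczos solver* takes for $p(j)$ a global minimizer of $m_k$ on $\mathcal K_j$.

We shall use the identity

$$D_k(p)=\tfrac16\sigma_k\|p\|^3-\tfrac12g_k^Tp-\tfrac12p^T\nabla m_k(p).\tag{2.5}$$

For $q=\mathcal R(p)$ we have $q^T\nabla m_k(q)=0$ and $g_k^Tq\le0$, so

$$\tfrac16\sigma_k\|q\|^3\le D_k(q)\le\tfrac16\sigma_k\|q\|^3+\tfrac12\|g_k\|\|q\|.\tag{2.6}$$

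**PROPOSITION 2.1.** [2, Proposition 4.1] *On $\mathcal F(L_1,L_2,\Delta)$, Algorithm 2.1 performs $O(\epsilon^{-3/2})$ iterations.*

**PROPOSITION 2.2.** *On $\mathcal F(L_1,L_2,\Delta)$, the safeguard takes $O(\epsilon^{-7/2})$ steps in total. With the Armijo gradient solver or the Lanczos solver, there are $O(\epsilon^{-9/2})$ solver steps and evaluations of $f$. Only $O(\epsilon^{-3})$ of these solver steps belong to successful iterations.*

*Proof.* If $\sigma_k\ge L_2/2$, the model overestimates $f$ and $\rho_k(p_k)\ge1$. Hence $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\gamma L_2/2\}$. Also $\|g_k\|^2\le2L_1\Delta$. Thus the sets $\{D_k\ge0\}$ lie in a fixed ball, $D_k$ is uniformly bounded above, and $\nabla m_k$ is uniformly Lipschitz on bounded sets.

It follows that an Armijo gradient step from a point $p$ with $D_k(p)\ge0$ increases $D_k$ by at least $c\|\nabla m_k(p)\|^2$. A Lanczos step does at least as well. In particular $D_k(p^c)\ge c\|g_k\|^2$.

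While (2.1) fails, each solver step therefore gains at least $c\epsilon^3$. Iteration $k$ has at most $N+D_k(\tilde p)/(c\epsilon^3)=O(\epsilon^{-3})$ such steps. Moreover $D_k(\tilde p)\le D_k(p_k)$, and the sum of $D_k(p_k)$ over successful iterations is at most $\Delta/\eta_1$. With Proposition 2.1, this proves the claims about the solver.

A safeguard step from $q_j$ gains at least $c\min\{\theta,\|q_j\|\}^2\|g_k\|^2$. Put $D=D_k(q_j)$. By (2.6), either $\|g_k\|\|q_j\|\ge D$ or $\|q_j\|\ge cD^{1/3}$. As $D=O(1)$, the gain is at least $c\min\{D^2,\epsilon^2D^{2/3}\}$. So at most $1+O(E^{-1}+E^{1/3}\epsilon^{-2})$ steps start with $D\in[E,2E)$. Summing over dyadic $E$ between $c\epsilon^2$ and $O(1)$ gives $O(\epsilon^{-2})$ steps per call. □

## 3. Cubic models on which iterative methods are slow

Fix the constants

$$\kappa=\frac{1-\mu}{20\bar\zeta},\qquad \delta=\min\Big\{1,\frac{\gamma-1}2\Big\},\qquad D_*=\frac{\kappa^3}{50\sigma_0^2},\qquad \Delta_*=\frac{\eta_1D_*}4 .$$

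For $p=(t,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and $\sigma\in\{\sigma_0,\gamma\sigma_0\}$, consider

$$m_\sigma(p)=-Gt+\tfrac12at^2+\beta t(\omega w+b^Ty)+\tfrac12\kappa w^2-\tfrac12y^TMy+\tfrac13\sigma\|p\|^3.\tag{3.1}$$

Here $G,\beta>0$ are $O(\epsilon)$, $0\le a=O(\epsilon^{1/2})$, $0\le\omega=O(1)$, $\|b\|=1$, and $\kappa I\preceq M\preceq(1+\delta)\kappa I$. With $\lambda=\sigma\|p\|$,

$$\begin{aligned}\nabla_tm_\sigma&=-G+(a+\lambda)t+\beta(\omega w+b^Ty),\\ \nabla_wm_\sigma&=\beta\omega t+(\kappa+\lambda)w,\\ \nabla_ym_\sigma&=\beta tb-(M-\lambda I)y.\end{aligned}\tag{3.2}$$

When $\omega=0$ we omit the variable $w$. Let $\tau$ satisfy $\epsilon^{3/2}\le\tau=O(\epsilon)$. Call $p$ *$\tau$-stationary* if $m_{\sigma_0}(p)\le0$ and $\|\nabla m_{\sigma_0}(p)\|\le\tau$. Call it *remote* if $\sigma_0\|p\|\ge\kappa/2$.

**LEMMA 3.1.** (i) *If $m_\sigma(p)\le0$, then $\lambda\le4\kappa$, and every $\zeta\in(0,\bar\zeta]$ satisfies the Armijo condition at $p$.*

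(ii) *A remote $\tau$-stationary point satisfies $m_{\sigma_0}(p)\le-D_*$, $t=O(\epsilon)$, $\|y\|\ge\kappa/(3\sigma_0)$ and*

$$\|(M-\lambda I)y\|\le\frac{6\sigma_0\tau}{\kappa}\|y\|.\tag{3.3}$$

*Proof.* (i) The matrix of the quadratic part has norm at most $2\kappa+o(1)$. Thus $m_\sigma(p)\le0$ gives $\lambda^2/3\le\sigma G+(\kappa+o(1))\lambda$, whence $\lambda\le4\kappa$. Then $\|\nabla m_\sigma(p)\|\le32\kappa^2/\sigma$, and the gradient step stays in the ball of radius $8\kappa/\sigma$. On this ball $\|\nabla^2m_\sigma\|\le20\kappa$. The decrease is at least $\zeta(1-10\kappa\zeta)\|\nabla m_\sigma(p)\|^2$, and $1-10\kappa\zeta\ge\mu$.

(ii) We have $\|p\|=O(1)$ and $\lambda\ge\kappa/2$. The first two lines of (3.2) give $t,w=O(\epsilon)$, hence the bound on $\|y\|$. The third gives $\|(M-\lambda I)y\|\le\tau+O(\epsilon^2)\le2\tau$, which implies (3.3). By (2.5), $m_{\sigma_0}(p)\le-\kappa^3/(48\sigma_0^2)+O(\epsilon)$. □

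We now choose $(M,b)$ so that (3.3) is hard to achieve. Slowing an eigenvalue iteration through the weights of its starting vector is a classical idea; see [11]. The sign pattern in the next proof also appears in [3].

**LEMMA 3.2.** *Let $c_1=\delta\kappa^2/(70\sigma_0)$ and $6\le d\le c_1/\tau$. There is a pair $(M,b)$, independent of $G,a,\beta,\omega$ and with $\|(M-\kappa I)b\|=O(\tau)$, such that the following holds. Starting at the Cauchy point of $m_{\sigma_0}$, take gradient steps with arbitrary stepsizes in $(0,\bar\zeta]$, each optionally followed by $\mathcal R$. Then no iterate of index $j\le c_1d/\tau$ is remote and $\tau$-stationary.*

*Proof.* Put $\nu=70\sigma_0\tau/\kappa^2$, so that $d\nu\le\delta$ and $j\nu\le d$. Let

$$M=\operatorname{diag}(\xi_0,\dots,\xi_{d-1}),\qquad \xi_i=\kappa(1+i\nu),\qquad b_i\propto e^{-(i-1)^2},\quad b_i>0.$$

Then $\|(M-\kappa I)b\|=O(\nu)$. The Cauchy point is not remote, so let $j\ge1$. We claim that the $j$-th iterate has

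$$t>0,\qquad w=-\omega P(-\kappa),\qquad y=-P(M)b,$$

where $P(\xi)$ is a positive combination of products of fewer than $j$ factors $\xi+s$, each with $s\ge16\kappa$.

The Cauchy point has this form with $P=0$. By (3.2), a gradient step replaces $P$ by

$$\zeta(\xi+\zeta^{-1}-\lambda)P(\xi)+\zeta\beta t,$$

and $\zeta^{-1}-\lambda\ge16\kappa$ by Lemma 3.1(i). The new $t$ is positive because $\zeta(a+\lambda)<1$ and $\omega w+b^Ty\le0$. Finally, $\mathcal R$ multiplies the point by a positive scalar, since its model value is negative and $m_{\sigma_0}(-sp)-m_{\sigma_0}(sp)=2sGt>0$ for $s>0$. This proves the claim.

Each factor $\ell(\xi)=\xi+s$ satisfies

$$1\le\ell(\xi_{i+1})/\ell(\xi_i)\le1+\nu,\qquad \ell(\xi_{i-1})\ell(\xi_{i+1})\ge(1-\nu^2)\ell(\xi_i)^2 .$$

These inequalities pass to $P$ with $(1+\nu)^j$ and $(1-\nu^2)^j$ in place of $1+\nu$ and $1-\nu^2$. For the second one, use the Cauchy–Schwarz inequality. Since $j\nu^2\le1$, we obtain

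$$|y_0|<|y_1|,\qquad \frac{|y_{d-1}|}{|y_{d-2}|}\le e^{5-2d+j\nu}<1,\qquad |y_{i-1}y_{i+1}|\ge e^{-4}y_i^2 .$$

An index $i$ maximizing $|y_i|$ is therefore interior, and $\|y\|^2-y_i^2\ge2e^{-4}y_i^2$. This gives $\|y\|^2-y_i^2\ge\|y\|^2/29$. At most one eigenvalue lies at distance less than $\kappa\nu/2$ from $\lambda$. Hence $\|(M-\lambda I)y\|\ge\kappa\nu\|y\|/11$, which violates (3.3). □

The next lemma uses the Jacobi matrix of the Hermite polynomials and the commutator identity behind the uncertainty principle.

**LEMMA 3.3.** *Let $\omega=0$. For each $d$ there is a pair $(M,b)$ with the following properties, where $c_2>0$ is a constant.*

(i) *If $d=\lfloor c_2/\tau\rfloor$, no point of $\mathcal K_{d-1}$ is remote and $\tau$-stationary.*

(ii) *If $d=\lfloor c_2/\tau^2\rfloor$, no Lanczos iterate $p(j)$ for $m_{\sigma_0}$ with $j<d$ is remote and $\tau$-stationary.*

*Proof.* Let $s_i=\frac12\sqrt{i/d}$, $Se_i=s_ie_{i+1}$ for $1\le i<d$, and $Se_d=0$. Set

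$$\kappa'=\kappa\delta/2,\qquad M=\kappa I+\kappa'(I+S+S^T),\qquad b=e_1,\qquad T=S-S^T .$$

Since $\|S\|\le\frac12$, the matrix $M$ is admissible and $\|T\|\le1$. For $j\le d$, the space $\mathcal K_j$ consists of the points with $y\in\operatorname{span}\{e_1,\dots,e_j\}$. If $y_d=0$, then

$$(Ty)^T(M-\lambda I)y=\kappa'\big(\|Sy\|^2-\|S^Ty\|^2\big)=\frac{\kappa'}{4d}\|y\|^2.\tag{3.4}$$

Thus $\|(M-\lambda I)y\|\ge\kappa'\|y\|/(4d)$. For small $c_2$ this contradicts (3.3) and proves (i).

For (ii), suppose that $p(j)$ is remote and $\tau$-stationary, with $1\le j<d$. Its gradient is orthogonal to $\mathcal K_j$, so $\nabla_ym_{\sigma_0}=\varrho e_{j+1}$, where $\varrho=-\kappa's_jy_j$. Hence $(M-\lambda I)y=\beta te_1-\varrho e_{j+1}$. Substitution in (3.4) gives

$$\frac{\kappa'}{4d}\|y\|^2=\frac{\varrho^2}{\kappa'}-\beta ts_1y_2\le\frac{\tau^2}{\kappa'}+O(\epsilon^2d^{-1/2}).$$

The last term is $o(1/d)$ because $d=O(\epsilon^{-3})$. For small $c_2$ this contradicts $\|y\|\ge\kappa/(3\sigma_0)$. □

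Two auxiliary functions will turn these models into objectives. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The $l$-th derivative of $x\mapsto\chi(\|x\|/r)$ has norm $O(r^{-l})$ in every dimension. Let $\Phi:\mathbb R\to\mathbb R$ be smooth, with bounded derivatives of orders one to three, and

$$\Phi'>0,\qquad \Phi>-2\Delta_*,\qquad \Phi(s)=s\ \text{ for } s\ge-\Delta_* .$$

**LEMMA 3.4.** *Let $F\in C^2$ with $F(0)=0$. Suppose that $\|\nabla F\|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ are bounded by constants. Then $f=\Phi\circ F$ belongs to $\mathcal F(L_1,L_2,2\Delta_*)$ for some constants $L_1,L_2$. In a run on $f$, every step with $D_k(p)\ge D_*$ has $\rho_k(p)<\eta_1$.*

*Proof.* The first claim follows from the chain rule. Since $f(x_k)\le0$ and $f>-2\Delta_*$, we have $\rho_k(p)\le2\Delta_*/D_*<\eta_1$. □

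## 4. Worst-case cost of the safeguard

We construct a model on which the safeguard stops after one step for the weight $\gamma\sigma_0$. For the weight $\sigma_0$ it narrowly misses the test and must travel to a remote point.

**PROPOSITION 4.1.** *Fix the parameters of Algorithm 2.1. There are $L_1,L_2,\Delta,c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $n\ge8$, some $f\in\mathcal F(L_1,L_2,\Delta)$ on $\mathbb R^n$ forces at least*

$$c\,\min\{n,\epsilon^{-1}\}\,\epsilon^{-5/2}$$

*safeguard steps. The same $f$ works for every solver, every $N$ and every $j_{\max}$.*

*Proof.* **The model.** Set $G=2\epsilon$, $\tau=\theta G$ and $d=\min\{n-2,\lfloor c_1/\tau\rfloor\}$. The objective will not depend on any surplus variables. Take $(M,b)$ from Lemma 3.2. With $u=\bar\zeta\kappa$, define positive numbers $\omega,\phi_j$ by

$$\omega^2=\frac{(1+u)^4-1}{1-(1-u)^4},\qquad \phi_j^2=\omega^2(1-u)^{2j}+(1+u)^{2j}.$$

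The sequence $\phi_j^2$ is strictly convex and $\phi_0=\phi_2$. Hence $\phi_1<\phi_0\le\phi_j$ for all $j\ne1$.

Let $a=A\sqrt\epsilon$ with $A=3\phi_0/\phi_1+4/\alpha$. Write $z=(w,y)$, $\hat b=(\omega,b)$ and $C=\operatorname{diag}(\kappa,-M)$. The Cauchy point of $m_\sigma$ is $(t_\sigma,0)$, where

$$at_\sigma+\sigma t_\sigma^2=G,\qquad \lambda_\sigma:=\sigma t_\sigma=\tfrac12\big(\sqrt{A^2+8\sigma}-A\big)\sqrt\epsilon .$$

Finally, put

$$\psi_j(\lambda)=\big\|(I-\bar\zeta(C+\lambda I))^j\hat b\big\|,\qquad \bar\lambda=\tfrac12(\lambda_{\sigma_0}+\lambda_{\gamma\sigma_0}),\qquad \beta=G/\psi_1(\bar\lambda).$$

For fixed $j$ and $\lambda=O(\sqrt\epsilon)$ we have $\psi_j(\lambda)\to\phi_j$, because $(M-\kappa I)b\to0$. For both weights, $t_\sigma\le G/a$ and the choice of $A$ give

$$\|\nabla m_\sigma(p^c)\|=\beta\phi_0t_\sigma\le G^{3/2},\qquad -m_\sigma(p^c)\le G^2/a<\alpha\epsilon^{3/2}.\tag{4.1}$$

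Thus (2.1) holds at once, and every solver returns $\tilde p=p^c$.

**The first safeguard steps.** By Lemma 3.1(i), $\zeta_j=\bar\zeta$. Write $q_j=t_j(1,v_j)$, with $v_0=0$, and let

$$r_j=t_j^{-1}\nabla_zm_\sigma(q_j)=\beta\hat b+(C+\sigma\|q_j\|I)v_j .$$

As in Lemma 3.2, $t_j>0$. The relation $q_j^T\nabla m_\sigma(q_j)=0$ gives $\nabla_tm_\sigma(q_j)=-t_jv_j^Tr_j$ and

$$(a+2\beta\hat b^Tv_j+v_j^TCv_j)\,t_j+\sigma(1+\|v_j\|^2)^{3/2}t_j^2=G,\qquad v_{j+1}=\frac{v_j-\bar\zeta r_j}{1+\bar\zeta v_j^Tr_j}.$$

By induction, for each fixed $j$ we have $v_j,r_j=O(\epsilon)$, $t_j=t_\sigma+O(\epsilon^2)$ and

$$r_{j+1}=(I-\bar\zeta(C+\lambda_\sigma I))r_j+O(\epsilon^3).$$

Consequently

$$\frac{\|\nabla m_\sigma(q_j)\|}{G\|q_j\|}=\frac{\psi_j(\lambda_\sigma)}{\psi_1(\bar\lambda)}+O(\epsilon^2).\tag{4.2}$$

Test (2.2) asks that this quotient be at most one. It fails for each fixed $j\ne1$, since $\phi_j>\phi_1$. For $\lambda=O(\sqrt\epsilon)$,

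$$\psi_1'(\lambda)=-\bar\zeta\,\hat b^T(I-\bar\zeta(C+\lambda I))\hat b/\psi_1(\lambda)\le-c .$$

So at $j=1$ the quotient is at most $1-c\sqrt\epsilon$ for the weight $\gamma\sigma_0$, and at least $1+c\sqrt\epsilon$ for $\sigma_0$. For $\gamma\sigma_0$ the safeguard therefore returns

$$q_1=(\bar t,\bar z),\qquad \bar t=t_{\gamma\sigma_0}+O(\epsilon^2),\qquad \bar z=O(\epsilon^{3/2}).$$

**The run with weight $\sigma_0$.** Suppose that $p=(t,z)$ satisfies (2.2) and is not remote. Then $\|(C+\lambda I)z\|\ge\kappa\|z\|/2$, so (3.2) gives $\|z\|=O(\epsilon)|t|$. Its first line then gives $a|t|\le G+O(\epsilon)|t|$, so $t=O(\sqrt\epsilon)$. Hence, for a constant $c_3$,

$$m_{\sigma_0}(p)\ge m_{\sigma_0}(t,0)-c_3\epsilon^3\ge m_{\sigma_0}(p^c)-c_3\epsilon^3 .$$

For any fixed $j_0$ and small $\epsilon$, the test fails at $q_0,\dots,q_{j_0}$. Each of the first $j_0$ steps decreases the model by at least $\mu\bar\zeta G^2t_{\sigma_0}^2/2=c_4\epsilon^3$, with $c_4>0$ independent of $j_0$. Fix $j_0>c_3/c_4$. The safeguard can then stop only at a remote point, and this point is $\tau$-stationary. By Lemmas 3.2 and 3.1(ii), it takes more than $c_1d/\tau$ steps and predicts a decrease of at least $D_*$.

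**The objective.** Let $K=\lfloor\Delta_*/(2G\bar t)\rfloor=\Theta(\epsilon^{-3/2})$. For $0\le i\le K$ let $X_i=(i\bar t,z_i)$, where $z_i=0$ for even $i$ and $z_i=\bar z$ for odd $i$. For $x=(t,z)$ define

$$F(x)=-Gt+\tfrac12\chi(\|z\|)\,z^TCz+\sum_{i=0}^K\chi\big(4\|x-X_i\|/\bar t\big)\,W_i(x-X_i),$$

$$W_i(t,z)=-z_i^TCz+\tfrac12at^2+(-1)^i\beta t\,\hat b^Tz .$$

The summands are supported in balls of radius $\bar t/2$ with disjoint interiors. Their $l$-th derivatives are $O(\epsilon^{(3-l)/2})$ for $l\le3$. Thus Lemma 3.4 applies to $f=\Phi\circ F$.

Within distance $O(\sqrt\epsilon)$ of the nodes, $F\ge-\Delta_*/2-o(1)$, so $f=F$ there. Up to an additive constant, the cubic model at $X_i$ is $m_\sigma(t,(-1)^iz)$. In particular $\|g(X_i)\|=2\epsilon$.

Let $p=(t,z)$ be either Cauchy point at $X_i$, or the step $(\bar t,(-1)^i\bar z)=X_{i+1}-X_i$. Then $t\ge(1-o(1))\bar t$, and

$$f(X_i)-f(X_i+p)\ge Gt-\tfrac18a\bar t^{\,2}-O(\epsilon^3),\qquad D_k(p)\le Gt-\tfrac12at^2+O(\epsilon^3).$$

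So $\rho_k(p)>1$ for all three steps.

Suppose that the algorithm is at $X_i$, $i<K$, with weight $\sigma_0$. By (4.1) it calls the safeguard, whose long run ends in rejection by Lemma 3.4. With weight $\gamma\sigma_0$ it calls the safeguard again, accepts $X_{i+1}$ and restores the weight $\sigma_0$. The total is at least $Kc_1d/\tau$ steps, as claimed. □

For $n\ge\epsilon^{-1}$ this matches the bound $O(\epsilon^{-7/2})$ of Proposition 2.2.

## 5. Worst-case cost of early stopping

To defeat (2.3), we make $f$ a strictly increasing function of the model on the whole region that a monotone Krylov solver can visit.

**PROPOSITION 5.1.** *Fix the parameters of Algorithm 2.1, with $j_{\max}=\infty$. There are $L_1,L_2,\Delta,c,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and each case below, some $f\in\mathcal F(L_1,L_2,\Delta)$ forces at least the stated number of solver steps and of evaluations of $f$:*

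(i) *$c\epsilon^{-3}$ for every monotone Krylov solver, with $n=O(\epsilon^{-3})$;*

(ii) *$c\epsilon^{-9/2}$ for every gradient solver with stepsizes in $(0,\bar\zeta]$, with $n=O(\epsilon^{-3})$;*

(iii) *$c\epsilon^{-9/2}$ for the Lanczos solver, with $n=O(\epsilon^{-9/2})$.*

*The safeguard is never called, and (2.3) never holds.*

We use (3.1) with $a=\omega=0$ and

$$h=A\sqrt\epsilon,\qquad G=\gamma\sigma_0h^2,\qquad \tau=G^{3/2},\qquad \beta=\tau/h,$$

where now $A$ is a constant with $(\gamma-1)\sigma_0A^2\ge1$ and $\sigma_0A^3\ge6\alpha$. The tolerance in (2.1) is $\tau$. For the weight $\gamma\sigma_0$, the Cauchy point is $(h,0)$ and its residual is exactly $\tau$. For $\sigma_0$, it is $p^c=(\sqrt\gamma h,0)$. Let

$$\mathcal S=\{p:\ m_{\sigma_0}(p)\le m_{\sigma_0}(p^c)\}.$$

**LEMMA 5.2.** *Every $\tau$-stationary point of $\mathcal S$ is remote. Moreover, for some $\bar r=\Theta(h^{3/2})$, the set $\mathcal S$ does not meet the closed ball of radius $2\bar r$ about $(h,0)$.*

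*Proof.* Let $(t,y)$ be $\tau$-stationary and not remote. By (3.2), $\kappa\|y\|/2\le\tau+\beta|t|$, and then $\lambda t=G+O(\tau)$. Since $\lambda\ge\sigma_0|t|$, we get $0<t=O(h)$ and $\|y\|=O(\tau)$. Therefore $\sigma_0t^2=G+O(\tau)$ and $\beta t=(1+o(1))\sqrt\gamma\,\tau$.

The vector $r=\beta tb-My=\nabla_ym_{\sigma_0}-\lambda y$ has norm at most $(1+o(1))\tau$. It follows that

$$\begin{aligned}m_{\sigma_0}(t,y)-m_{\sigma_0}(p^c)&\ge\beta t\,b^Ty-\tfrac12y^TMy=\tfrac12\beta^2t^2\,b^TM^{-1}b-\tfrac12r^TM^{-1}r\\&\ge\frac{\tau^2}{2\kappa}\Big(\frac\gamma{1+\delta}-1-o(1)\Big)>0 .\end{aligned}$$

Thus $(t,y)\notin\mathcal S$.

Next, $m_{\sigma_0}(h,0)-m_{\sigma_0}(p^c)=c_5h^3$, where $c_5=\sigma_0(\frac23\gamma^{3/2}-\gamma+\frac13)>0$. Within distance $2\bar r$ of $(h,0)$, the model is at least $m_{\sigma_0}(h,0)-4\kappa\bar r^2-O(h^2\bar r)$. The choice $\bar r^2=c_5h^3/(8\kappa)$ proves the second claim. □

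*Proof of Proposition 5.1.* In cases (i) and (iii), take $(M,b)$ and $d$ from parts (i) and (ii) of Lemma 3.3, respectively. In case (ii), use Lemma 3.2 with $d=\lfloor c_1/\tau\rfloor$.

**Geometry.** Let $E=(2\gamma-\frac76)\sigma_0h^3$ and $K=\lfloor\Delta_*/(2E)\rfloor=\Theta(\epsilon^{-3/2})$. Consider the orthogonal sum

$$\mathbb R^n=\mathbb R\hat e\oplus\bigoplus_{i=0}^K(\mathbb R\hat e_i\oplus Y_i),\qquad Y_i\cong\mathbb R^d,$$

where $\hat e$ and $\hat e_i$ are unit vectors. Put

$$u_i=\tfrac{\sqrt3}2\hat e+\tfrac12\hat e_i,\qquad u_i^\perp=\tfrac12\hat e-\tfrac{\sqrt3}2\hat e_i,\qquad v_i=\tfrac12u_i+\tfrac{\sqrt3}2u_i^\perp,$$

$$X_i=\sqrt3\,ih\,\hat e,\qquad X_i'=X_i+hu_i .$$

Then $X_{i+1}=X_i'+hv_i$. We identify $V_i=\mathbb Ru_i\oplus Y_i$ with the domain of the model.

Let $R=4\kappa/\sigma_0$. Writing $p=x-X_i$, define

$$\Omega_i(x)=\chi\Big(\frac{40\operatorname{dist}(p,V_i)}{(h^2+\|p\|^2)^{1/2}}\Big)\,\chi\big(\|p\|/R\big).$$

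This function is smooth, and its $l$-th derivative is $O((h+\|p\|)^{-l})$. It equals one near $X_i$, near $X_i'$, and whenever $p\in V_i$ and $\|p\|\le R$.

The supports of the $\Omega_i$ are disjoint. To see this, suppose that $x$ lies in those of $\Omega_i$ and $\Omega_{i'}$, with $i\ne i'$. Let $p'=x-X_{i'}$, $\varrho=\operatorname{dist}(p,V_i)$ and $\varrho'=\operatorname{dist}(p',V_{i'})$. The orthogonal projector $\Pi$ onto $\mathbb R\hat e_i\oplus Y_i$ vanishes on $V_{i'}$, satisfies $\|\Pi v\|\ge\|v\|/2$ on $V_i$, and has $\Pi p=\Pi p'$. Hence $\|p\|\le3\varrho+2\varrho'$. Adding the symmetric inequality gives

$$\|p\|+\|p'\|\le5(\varrho+\varrho')\le\tfrac14\big(2h+\|p\|+\|p'\|\big).$$

So $\|X_i-X_{i'}\|\le2h/3$, a contradiction.

**The objective.** Let $y^i$ be the component of $x$ in $Y_i$, let $y=(y^0,\dots,y^K)$, and let $\Lambda(x)=-E\,\hat e^Tx/(\sqrt3h)$. With $p=x-X_i$, $t=u_i^Tp$ and $s=(u_i^\perp)^Tp$, set

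$$\begin{aligned}W_i(x)={}&-\Lambda(p)-Gt+\tfrac13\sigma_0\|p\|^3+\beta t\,b^Ty^i\,\big[1-\chi(\|x-X_i'\|/\bar r)\big]\\&+\sigma_0hs\,\big[a_1h+a_2(t-h)+\tfrac12a_3s\big]\,\chi(4\|x-X_i'\|/h),\end{aligned}$$

where $a_1=-\sqrt3(\gamma-1)$, $a_2=(2\gamma-5)/\sqrt3$ and $a_3=(4\gamma-7)/3$. Define

$$F(x)=\Lambda(x)-\tfrac12\chi(\|y\|/R)\sum_{i=0}^K(y^i)^TMy^i+\sum_{i=0}^K\Omega_i(x)W_i(x),\qquad f=\Phi\circ F .$$

For $l\le3$ and $p\ne0$, the $l$-th derivative of $W_i$ is $O((h+\|p\|)^{3-l})$. Only the cutoff of radius $\bar r$ needs comment. On its support, $\beta t\,b^Ty^i$ and its first two derivatives are $O(h^3\bar r)$, $O(h^3)$ and $O(h^2)$. Since $\bar r=\Theta(h^{3/2})$, these are $O(\bar r^{3-l})$ for $l=0,1,2$. The product with the cutoff thus has $l$-th derivative $O(\bar r^{3-l})$ for $l\le3$, as required.

By the product rule and the disjointness of the supports, $F$ is $C^2$ with bounded first and second derivatives. Its third derivative is bounded away from the finitely many points $X_i$, so its Hessian is Lipschitz. Lemma 3.4 applies.

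Near $X_i$ and $X_i'$ we have $f=F$, and

$$f(X_i)=-iE,\qquad f(X_i')=-iE-(\gamma-\tfrac13)\sigma_0h^3 .$$

Moreover $g(X_i)=-Gu_i$, with $G>\epsilon$, and $H(X_i)$ leaves $V_i$ invariant. On $V_i$ the cubic model at $X_i$ is $-iE+m_\sigma$. Lemmas 3.1(i) and 5.2 give

$$f(X_i+p)=\Phi\big(-iE+m_{\sigma_0}(p)\big)\qquad\text{for all }p\in\mathcal S\subset V_i.\tag{5.1}$$

**The run.** Suppose that the algorithm is at $X_i$, $i<K$, with weight $\sigma_0$. We follow three iterations.

In the first, the solver stays in $\mathcal S$ and strictly decreases the model; in case (ii) this follows from Lemma 3.1(i). By (5.1), $f$ also decreases strictly, so (2.3) never holds. If the solver never stops, the lower bound is trivial. Otherwise it stops by (2.1), at a point that is remote by Lemma 5.2. By Lemmas 3.2 and 3.3, this takes $\Omega(\tau^{-1})$ steps in case (i) and $\Omega(\tau^{-2})$ steps in cases (ii) and (iii). The step is rejected by Lemmas 3.1(ii) and 3.4.

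In the second, the weight is $\gamma\sigma_0$ and the Cauchy point $hu_i$ satisfies (2.1). It predicts a decrease $\frac23\gamma\sigma_0h^3\ge\alpha\epsilon^{3/2}$, and the actual decrease $(\gamma-\frac13)\sigma_0h^3$ is larger. The algorithm moves to $X_i'$ and restores the weight $\sigma_0$.

In the third, $g(X_i')=-2(\gamma-1)\sigma_0h^2v_i$, whose norm exceeds $\epsilon$. The Hessian leaves the plane with basis $u_i,u_i^\perp$ invariant and acts on it as

$$\sigma_0h\begin{pmatrix}2&a_2\\a_2&1+a_3\end{pmatrix}.$$

Hence $H(X_i')v_i=(2\gamma-3)\sigma_0h\,v_i$. The Cauchy point is therefore $hv_i$, and the model gradient vanishes there. The predicted and actual decreases both equal $(\gamma-\frac56)\sigma_0h^3\ge\alpha\epsilon^{3/2}$. The algorithm moves to $X_{i+1}$ with weight $\sigma_0$.

This cycle occurs $K$ times. Since $\tau=\Theta(\epsilon^{3/2})$, $f$ is evaluated every $N$ steps, and $n=1+(K+1)(d+1)$, all three claims follow. □

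Cases (ii) and (iii) match Proposition 2.2. The bounds on solver steps also hold if early stopping is switched off, or replaced by any rule that lets the solver continue while the observed values of $f$ strictly decrease.

Case (ii) includes Barzilai–Borwein steps truncated to $(0,\bar\zeta]$, but not untruncated ones. The proof also uses the restart from the Cauchy point after a rejection, as prescribed in [2]. A fixed finite $j_{\max}$ keeps the evaluation count at $O(\epsilon^{-3/2})$, but leaves the method subject to Proposition 4.1.

## 6. Early stopping based on the acceptance ratio

Test (2.3) detects whether $f$ decreases, but not whether it decreases enough for the step to be accepted. Testing the ratio instead lets us charge the inner work to the decrease of $f$.

> **Algorithm 6.1: a replacement for Steps 1 and 2 of Algorithm 2.1**
>
> Set $T=\alpha\epsilon^{3/2}$ and generate $q_j$ by (2.4), starting from $q_0=p^c$. Call $q_j$ a *checkpoint* if it satisfies (2.1) or $D_k(q_j)\ge T$.
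>
> At each checkpoint, evaluate $\rho_k(q_j)$. Stop if $\rho_k(q_j)<\eta_1$ or (2.1) holds. Otherwise set $T=2D_k(q_j)$ and continue.
>
> Let $p_k$ be the last checkpoint with ratio at least $\eta_1$, or the final iterate if there is none.

**PROPOSITION 6.1.** *On $\mathcal F(L_1,L_2,\Delta)$, the modified algorithm uses $O(\epsilon^{-3/2})$ evaluations of $f$ and $g$, and $O(\epsilon^{-3})$ inner steps. If the right-hand side of (2.1) is replaced by $\epsilon/2$, the evaluation bound is unchanged and there are $O(\epsilon^{-2})$ inner steps.*

*Proof.* The estimates in the first two paragraphs of the proof of Proposition 2.2 remain valid. Since $\sigma_k\le\sigma_{\max}$, Step 4 shows that unsuccessful iterations outnumber successful ones by at most a constant.

Consider a successful iteration with $D_k(p_k)<\alpha\epsilon^{3/2}$. Then $p_k$ passes the residual test. From $c\|g_k\|^2\le D_k(p_k)$ we get $\|g_k\|^{3/2}=O(\epsilon^{9/8})$, so $\|\nabla m_k(p_k)\|\le\epsilon/2$ in both versions. Hence

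$$\|g_{k+1}\|\le\epsilon/2+(L_2/2+\sigma_{\max})\|p_k\|^2 .$$

Unless the algorithm now stops, $\|p_k\|^2\ge c\epsilon$, and (2.6) gives $D_k(p_k)\ge c\epsilon^{3/2}$. There are therefore $O(\epsilon^{-3/2})$ iterations.

Let $d_k=D_k(p_k)$ for successful iterations and $d_k=0$ otherwise, so that $\sum_kd_k\le\Delta/\eta_1$. Every checkpoint except the last passes the ratio test and has predicted decrease in $[\alpha\epsilon^{3/2},d_k]$. These decreases at least double from one checkpoint to the next. Iteration $k$ thus has at most $1+d_k/(\alpha\epsilon^{3/2})$ checkpoints, and summation gives the evaluation bound.

Every inner iterate except the last fails the residual test and has $D_k(q_j)\le\alpha\epsilon^{3/2}+2d_k$. So iteration $k$ has at most $1+(\alpha\epsilon^{3/2}+2d_k)/(c\epsilon^3)$ inner steps, with $\epsilon^2$ in place of $\epsilon^3$ in the second version. Summing over $k$ completes the proof. □
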